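\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp moment conditions for the weak restricted isometry property of low-rank matrices and tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sparse vectors, logarithmically many subgaussian moments yield the weak restricted isometry property (weak RIP) with an optimal number of measurements. Zhang extended this property to general atoms and showed that it implies robust width. We determine its cost for $n\times\cdots\times n$ tensors of fixed order $d\geq2$. Consider i.i.d.\ isotropic measurements whose marginals have subgaussian moments up to order $p$, where $\log n\leq p\leq n$. In the worst case, the weak RIP for rank $k$ with bounded distortion takes on the order of $kn+n^d/p^{d-1}$ measurements, even if preconditioning is allowed. For matrices, the optimal rate $kn$ therefore needs about $n/k$ moments. For $d\geq3$ we also find the sharp worst-case robust width parameter. It shows that nuclear norm recovery of orthogonally decomposable tensors of rank $k$ takes on the order of $kn+(kn^d/p^{d-1})^{1/2}$ measurements in the worst case.
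\end{abstract}

\section{Introduction}
The weak RIP keeps the lower inequality of the restricted isometry property (RIP) and imposes the upper inequality only on atoms. Lecu\'e and Mendelson \cite{LM} used it to show that about $\log n$ subgaussian moments suffice for optimal sparse recovery in $\RR^n$. They also showed that this many moments are necessary, up to a factor $\log\log n$. Zhang \cite{Z} formulated the weak RIP for arbitrary atoms, with low-rank matrices as a leading example, and proved that it implies the robust width property of Cahill and Mixon \cite{CM}. This leaves open whether the reason for weakening the RIP survives the generalization. How many moments does the generalized property need, and does recovery need as many?

We answer the first question for matrices and tensors, and the second for tensors of order $d\geq3$. Take $m$ i.i.d.\ isotropic measurements on $(\RR^n)^{\otimes d}$ with $p$ subgaussian moments, where $d$ is fixed, $\log n\leq p\leq n$ and $n\leq m<n^d$. Put
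\begin{equation}\label{R}
R=\sqrt{n^d/p^{d-1}}.
\end{equation}
The table gives the worst case over such ensembles, up to constants. Its last column is the condition on $p$, within this range, for $O(kn)$ measurements to suffice.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{7.3cm}|c|c}
property & measurements & moments\\ \hline
weak RIP for rank $k$, bounded distortion ($d\geq2$) & $kn+R^2$ & $p\gtrsim n/k^{1/(d-1)}$\\
nuclear norm recovery of orthogonally decomposable tensors of rank $k\leq n$ ($d\geq3$) & $kn+\sqrt{k}\,R$ & $p\gtrsim n/(kn)^{1/(d-1)}$
\end{tabular}
\end{center}
For instance, for third-order tensors of rank one, the weak RIP needs order $n$ moments and recovery needs order $\sqrt n$. One ensemble, a Gaussian tensor with a random rank-one spike, gives both lower bounds.

Low-rank matrix recovery under weak moments has been proved for special ensembles, such as independent entries and rank-one sampling \cite{KKRT,HL}, and rank-one sampling is known to violate the RIP \cite{CZ}. Here the entries of a measurement may depend on each other arbitrarily. A net argument over the atoms would then need $p\gtrsim n$, and we know of no earlier sharp bounds for smaller $p$.

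Several ideas are borrowed. The lower RIP bound is obtained from VC theory as in \cite{LM}, and our counterexample adapts the spiky columns of \cite[Theorem C]{LM}. Maurey's method is used as in \cite{O,LM,Z}. In place of a net we use Barvinok's comparison of norms of polynomials \cite{B}. Related moment arguments bound the norm of one random vector \cite{LN} or tensor \cite{DM}. We apply the comparison to products of many measurements, which controls their order statistics on all atoms at once.

\section{Weak RIP and weak moments}
Fix an integer $d\geq2$ and a number $K\geq2$. The letters $c,C,c_0,C_1,\dots$ denote positive constants depending only on $d$ and $K$, and $c,C$ may change from line to line. \emph{Throughout, $n$ exceeds a sufficiently large such constant, $p$ is an even integer, and}
$$\log n\leq p\leq n,\qquad n\leq m<N:=n^d.$$
In particular $p\geq4$, $m^{1/p}\leq e^d$ and $n\leq R^2\leq N$.

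\subsection{Weak RIP and robust width}
Let $\cH=(\RR^n)^{\otimes d}$ with the Frobenius norm $\|\cdot\|$. The atoms are
$$\cB=\{u^1\otimes\cdots\otimes u^d:\ u^1,\dots,u^d\in S^{n-1}\}.$$
The $k$-simple set $\cA_k$ consists of the linear combinations of $k$ atoms, that is, the tensors of rank at most $k$. The atomic norm $\|\cdot\|_\cB$, whose unit ball is the convex hull of $\cB$, is the nuclear norm. Its dual is $\|y\|_\diamond=\max_{b\in\cB}\ip{y}{b}$. A \emph{fibre} is a set of $n$ entries obtained by fixing all indices but one. A tensor $x$ supported on $k$ fibres lies in $\cA_k$ and satisfies $\|x\|_\cB\leq\sqrt k\|x\|$.

\begin{definition}[weak RIP, \cite{LM,Z}]
A linear map $\Phi$ from $\cH$ to a Euclidean space has the $(k,\alpha,\beta)$-weak RIP, where $\alpha,\beta>0$, if
\begin{enumerate}
\item[a)] $\|\Phi x\|_2\geq\alpha\|x\|$ for all $x\in\cA_k$, and
\item[b)] $\|\Phi b\|_2\leq\beta$ for all $b\in\cB$.
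\end{enumerate}
We call $\beta/\alpha$ the distortion.
\end{definition}

\begin{definition}[robust width, \cite{CM}]
The map $\Phi$ has the $(\rho,\alpha)$-robust width property if $\|\Phi x\|_2\geq\alpha\|x\|$ whenever $\|x\|>\rho\|x\|_\cB$.
\end{definition}

For $k\geq2$, Theorem 1 of \cite{Z} derives robust width from the $(k,\alpha,\beta)$-weak RIP when
\begin{equation}\label{zhang}
\rho>\rho_0:=\sqrt{\frac{\beta^2/\alpha^2-1}{k-1}}.
\end{equation}

\subsection{Random measurements}
\begin{definition}[$p$-regular ensemble]
A random element $A$ of $\cH$ is $p$-regular if, for all $x\in\cH$,
$$\EE\ip{A}{x}^2=\|x\|^2\qquad\text{and}\qquad\|\ip{A}{x}\|_{L_q}\leq K\sqrt q\,\|x\|\quad(2\leq q\leq p).$$
\end{definition}
Given independent copies $A_1,\dots,A_m$ of $A$, we write
$$Tx=(\ip{A_i}{x})_{i=1}^m,\qquad\Phi=T/\sqrt m.$$
We use three standard facts.

\medskip\noindent\textbf{(F1)} For each $k\geq1$, with probability at least $1-e^{-n}$, all $x\in\cA_k$ and $t\geq0$ satisfy
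$$\Big|\frac1m\#\{i:|\ip{A_i}{x}|>t\}-\PP(|\ip{A}{x}|>t)\Big|\leq C\sqrt{kn/m}.$$
Indeed, $\ip{a}{x}^2>t^2$ is one polynomial inequality of degree $2d$ in $dkn+1$ parameters, so these subsets of $\cH$ have VC dimension $V\leq Ckn$ \cite{GJ}. The uniform deviation over such a class is at most $C\sqrt{(V+s)/m}$ with probability at least $1-e^{-s}$; see the proof of \cite[Lemma 2.3]{LM}.

\medskip\noindent\textbf{(F2)} Let $b_1,\dots,b_m$ be independent random unit vectors in $\RR^N$ with $\EE b_ib_i^T=I/N$. By \cite[Theorem 5.62]{V}, their Gram matrix $\Gamma$ satisfies
$$\EE\|\Gamma-I\|_{\rm op}\leq C\Big(\log m\cdot\EE\max_j\sum_{i\neq j}\ip{b_i}{b_j}^2\Big)^{1/2}.$$

\noindent\textbf{(F3)} A polynomial $f$ of degree $d$ in Gaussian variables satisfies $\|f\|_{L_q}\leq q^{d/2}\|f\|_{L_2}$ for $q\geq2$ \cite[Chapter 5]{J}. An $r\times s$ standard Gaussian matrix with $r\leq s$ has norm at most $3\sqrt s$ with probability at least $1-2e^{-s/2}$ \cite[Corollary 5.35]{V}.

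\section{Main results}
We begin with the upper bound. It allows distortion close to one, as the recovery theorem of \cite{Z} requires.

\begin{theorem}[weak RIP from $p$ moments]\label{upper}
There are $C_1,C_2$ with the following property. Let $A$ be $p$-regular, $k\geq1$, $m\geq C_1kn$ and $\delta=(kn/m)^{1/4}$. With probability at least $1-2e^{-p}$, the map $\Phi$ has the $(k,\alpha,\beta)$-weak RIP with
$$\alpha^2=1-C_2\delta\geq\frac12,\qquad\beta^2=1+C_2\delta+C_2\frac{R^2}{m}.$$
\end{theorem}

\begin{proof}
\textbf{Step 1: Products of measurements.} Let $V_q$ be the space of polynomials on $(S^{n-1})^d$ that are homogeneous of degree $q$ in each of the $d$ vector variables. Its dimension is
$$D_q=\binom{n+q-1}{q}^d.$$
Let $\nu$ be the uniform probability measure, and let $(f_s)$ be an orthonormal basis of $V_q$ in $L_2(\nu)$. The function $\sum_sf_s^2$ does not depend on the basis. It is therefore invariant under $O(n)^d$, and so equals its mean $D_q$. By Cauchy--Schwarz, as in \cite{B},
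\begin{equation}\label{barv}
\sup f^2\leq D_q\int f^2\,d\nu\qquad(f\in V_q).
\end{equation}

Take a nonempty set $I\subseteq\{1,\dots,m\}$ and integers $1\leq\ell_i\leq p/2$ for $i\in I$, and put $q=\sum_{i\in I}\ell_i$. As a function of the factors of $b$, the product $f(b)=\prod_{i\in I}\ip{A_i}{b}^{\ell_i}$ belongs to $V_q$. The degree $q$ may be far larger than $p$, but by independence $\EE f(b)^2$ involves only moments of order at most $p$. Thus \eqref{barv} gives
$$\EE\sup_{b\in\cB}f(b)^2\leq D_q\prod_{i\in I}(2K^2\ell_i)^{\ell_i}.$$
By Markov's inequality, the bound
\begin{equation}\label{prod}
\sup_{b\in\cB}\prod_{i\in I}\Big(\frac{\ip{A_i}{b}^2}{2K^2\ell_i}\Big)^{\ell_i}\leq e^p4^q\binom{m}{|I|}D_q
\end{equation}
fails with probability at most $e^{-p}4^{-q}\binom{m}{|I|}^{-1}$. The integer $q$ has $2^{q-1}$ compositions, and a composition with $j$ parts can be placed on $\binom mj$ sets $I$. Since $\sum_{q\geq1}2^{q-1}4^{-q}<1$, all the bounds \eqref{prod} hold together with probability at least $1-e^{-p}$. We work on this event.

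\textbf{Step 2: Order statistics.} Let $b\in\cB$, and let $t_1\geq\dots\geq t_m$ be the numbers $|\ip{A_i}{b}|$ in decreasing order. Put $J=\lfloor n/p\rfloor$. We claim that
\begin{align}
t_j&\leq CRj^{-d/2}&&(1\leq j\leq J),\label{head}\\
\sum_{J<i\leq j}t_i^2&\leq C\big(n+\sqrt{jm}\big)&&(J<j\leq m).\label{bulk}
\end{align}

For \eqref{head}, apply \eqref{prod} to the $j$ largest values, with every $\ell_i=p/2$. Then $q=jp/2\leq n/2$, and $D_q\leq(e(n+q)/q)^{dq}\leq(3en/(jp))^{dq}$. Taking $q$-th roots,
$$\frac{t_j^2}{K^2p}\leq4e^2m^{2/p}\Big(\frac{3en}{jp}\Big)^d.$$
This is \eqref{head}, because $m^{1/p}\leq e^d$.

Since $J\geq n/(2p)$, it follows that $t_J^2\leq Cp$. Choose a constant $\Lambda\geq2^{d+3}eK^2$ so large that $t_J^2\leq\Lambda p/2$. For $J<i\leq j$ put $\ell_i=\lfloor t_i^2/\Lambda\rfloor\leq p/2$, and let $q$ be the sum of these integers. If $q>0$, apply \eqref{prod} to the indices with $\ell_i\geq1$. There are at most $j$ of them, and $D_q\leq2^{d(n+q)}$, so
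$$(2^{d+2}e)^q\leq e^p4^q(em/j)^j2^{d(n+q)}.$$
Hence $q\leq p+dn+j\log(em/j)$, which also holds if $q=0$. The sum in \eqref{bulk} is at most $\Lambda(q+j)$, and $j\leq j\log(em/j)\leq2\sqrt{jm}$. This proves \eqref{bulk}.

\textbf{Step 3: Truncation.} Assume also the event in (F1). Let $x\in\cA_k$ have norm one, and write $\xi=\ip{A}{x}$ and $\xi_i=\ip{A_i}{x}$. Since $\EE\xi^4\leq16K^4$, for each $\tau>0$ we have
$$1-16K^4/\tau^2\leq\EE\min(\xi^2,\tau^2)\leq1.$$
Integrating (F1) over the squared threshold from $0$ to $\tau^2$ yields
\begin{equation}\label{trunc}
\Big|\frac1m\sum_{i=1}^m\min(\xi_i^2,\tau^2)-1\Big|\leq\frac{16K^4}{\tau^2}+C\tau^2\sqrt{\frac{kn}{m}}.
\end{equation}
Take $\tau^2=1/\delta$. The right side is at most $C\delta$, so $\|\Phi x\|_2^2\geq1-C\delta$.

Now let $x$ be an atom. By (F1) and the fourth moment bound, the number $j$ of indices with $|\xi_i|>\tau$ is at most $C\delta^2m$. By \eqref{head}, \eqref{bulk} and $\sum_ii^{-d}<\infty$, these indices contribute at most $C(R^2+n+\delta m)$ to $\sum_i\xi_i^2$. By \eqref{trunc}, the others contribute at most $(1+C\delta)m$. As $n\leq R^2$, we obtain the stated $\beta$. Finally, choose $C_1$ so large that $C_2\delta\leq1/2$.
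\end{proof}

The following ensemble shows that the term $R^2/m$ has the right order.

\begin{definition}[spiked ensemble]
Let $G$ be a standard Gaussian tensor, and let $u^1,\dots,u^d$ be uniform on $S^{n-1}$, all independent. The spiked ensemble is
$$A=\mu G+R\,u^1\otimes\cdots\otimes u^d,\qquad\mu=\sqrt{1-p^{1-d}}.$$
\end{definition}

\begin{theorem}[lower bound, with any preconditioner]\label{lower}
The spiked ensemble is $p$-regular with $K=2$. For this ensemble, the following holds with probability at least $0.99$. If $W$ is any matrix with $m$ columns and $W\Phi$ has the $(k,\alpha,\beta)$-weak RIP for some $k\geq1$, then
$$m\geq kn\qquad\text{and}\qquad\frac{\beta^2}{\alpha^2}\geq c\,\frac{R^2}{m}.$$
\end{theorem}

\begin{proof}
\textbf{Step 1: Moments.} Let $b=u^1\otimes\cdots\otimes u^d$. Then $\EE\ip{b}{x}^2=\|x\|^2/N$ and $\mu^2+R^2/N=1$, so $A$ is isotropic. Write $u^l=g^l/\|g^l\|_2$ with independent standard Gaussian vectors $g^l$. Their lengths are independent of their directions and have $L_q$ norm at least $\sqrt n$ for $q\geq2$. By (F3),
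$$n^{d/2}\|\ip{b}{x}\|_{L_q}\leq\|\ip{g^1\otimes\cdots\otimes g^d}{x}\|_{L_q}\leq q^{d/2}\|x\|.$$
For $2\leq q\leq p$ this gives $R\|\ip{b}{x}\|_{L_q}\leq\sqrt q\|x\|$. The Gaussian part obeys the same bound, so $K=2$ is admissible.

\textbf{Step 2: The spikes can reproduce any data.} Suppose that $m\leq c_0R^2$, where $c_0\leq1/800$ is a small constant. Let $b_1,\dots,b_m$ be the rank-one tensors in $A_1,\dots,A_m$. Define $S:\RR^m\to\cH$ by $Se_i=b_i$, and put $\Gamma=S^*S$. Then
$$T=RS^*+\mu\mathbf G,$$
where $\mathbf G$ is an $m\times N$ standard Gaussian matrix independent of $S$.

Given $b_j$, the terms of $\sum_{i\neq j}\ip{b_i}{b_j}^2$ are independent, with mean $1/N$ and second moment at most $3^d/N^2$. Bounding the largest deviation from the mean by the root of the sum of squared deviations, we get
$$\EE\max_j\sum_{i\neq j}\ip{b_i}{b_j}^2\leq(1+3^{d/2})m/N.$$
Also $\log m\leq dp\leq dN/R^2$. Thus (F2) gives $\EE\|\Gamma-I\|_{\rm op}\leq C\sqrt m/R\leq C\sqrt{c_0}$.

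Fix a deterministic unit tensor $x_0$. If $c_0$ is small and $n$ is large, then with probability at least $0.99$,
\begin{equation}\label{event}
\|\Gamma-I\|_{\rm op}\leq\tfrac12,\quad\|\mathbf GS\|_{\rm op}\leq4\sqrt m,\quad\|\mathbf G\|_{\rm op}\leq3\sqrt N,\quad\|Tx_0\|_2\leq2\sqrt m.
\end{equation}
The first bound follows from Markov's inequality and implies $\|S\|_{\rm op}\leq\sqrt{3/2}$. The second is (F3) for the restriction of $\mathbf G$ to the range of $S$, and the third is (F3) for $\mathbf G$. The last follows from Chebyshev's inequality and the fourth moment bound.

On this event $M=TS=R\Gamma+\mu\mathbf GS$ has least singular value at least $R/2-4\sqrt m\geq R/4$, and $\|T\|_{\rm op}\leq5\sqrt N$. The map $Q=SM^{-1}T$ satisfies $TQ=T$. Moreover, $Qx_0$ is a combination of $m$ atoms whose coefficient vector has Euclidean norm at most $8\sqrt m/R$. We record for later use that
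\begin{equation}\label{fake}
\Phi Qx_0=\Phi x_0,\qquad\|Qx_0\|\leq\frac{10\sqrt m}{R}\leq\frac12,\qquad\|Qx_0\|_\cB\leq\frac{8m}{R}.
\end{equation}

\textbf{Step 3: Distortion.} Suppose that $\Psi=W\Phi$ has the $(k,\alpha,\beta)$-weak RIP. Taking parallel fibres, we find in $\cA_k$ a subspace of dimension $\min(kn,N)$. The map $\Psi$ is injective on it and has rank at most $m<N$. Hence $kn\leq m$.

If $m>c_0R^2$, the second assertion follows from $\beta\geq\alpha$. Otherwise assume \eqref{event}. Then $\Psi=\Psi Q=(\Psi S)M^{-1}T$. The standard basis of $\cH$ consists of atoms, and so do the columns of $S$. In terms of Hilbert--Schmidt norms,
$$\alpha^2N\leq\|\Psi\|_{\rm HS}^2\leq\|\Psi S\|_{\rm HS}^2\|M^{-1}T\|_{\rm op}^2\leq m\beta^2\cdot\frac{400N}{R^2}.$$
Thus $\beta^2/\alpha^2\geq R^2/(400m)$.
\end{proof}

Theorems \ref{upper} and \ref{lower} give the first row of the table. For matrices the threshold is $p\asymp n/k$.

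The usual RIP is more expensive. Let $d=2$, $p\leq n/16$ and $A=p^{-1/2}UV^T$, with independent $n\times p$ standard Gaussian matrices $U,V$. By rotation invariance and Bernstein's inequality, $\|\ip{A}{x}\|_{L_q}\leq C(\sqrt q+q/\sqrt p)\|x\|$, so $A$ is $p$-regular for an absolute $K$. With high probability the singular values of $U$ and $V$ exceed $\sqrt n/2$, so $A_1$ has $p$ singular values at least $R/4$. Testing on the best rank-$k$ approximation of $A_1$ shows that a bounded upper RIP constant requires $m\gtrsim\min(k,p)n^2/p$. When $k=o(n)$, this is $O(kn)$ only if $p\gtrsim n$.

We turn to robust width. For $d\geq3$ the bounds in \eqref{head} are summable, so the large measurements of an atom have $\ell_1$ norm $O(R)$. Condition b) of the weak RIP records only their $\ell_2$ norm. Keeping the stronger information gives the sharp answer.

\begin{theorem}[sharp robust width]\label{width}
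Let $d\geq3$ and $\rho_*=\sqrt{n/m}+R/m$.
\begin{enumerate}
\item[a)] If $A$ is $p$-regular, then with probability at least $1-2e^{-p}$,
\begin{equation}\label{rw}
\|x\|\leq C_3\|\Phi x\|_2+C_3\rho_*\|x\|_\cB\qquad\text{for all }x\in\cH.
\end{equation}
In particular, $\Phi$ has the $(2C_3\rho_*,1/(2C_3))$-robust width property.
\item[b)] For the spiked ensemble, with probability at least $0.99$, the $(\rho,\alpha)$-robust width property with any $\alpha>0$ forces $\rho\geq c\min(1,\rho_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Two estimates.} Put $k=\lfloor c_1m/n\rfloor$ for a small constant $c_1$. If $k=0$, then \eqref{rw} follows from $\|x\|\leq\|x\|_\cB$ for large $C_3$. So let $k\geq1$, and assume the events \eqref{prod} and (F1). With $\tau=8K^2$ and $c_1$ small, the right side of \eqref{trunc} is at most $1/2$. Since $|t|\geq\min(t^2,\tau^2)/\tau$, we obtain
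\begin{equation}\label{l1}
\|Tz\|_1\geq\frac{m}{16K^2}\|z\|\qquad(z\in\cA_k).
\end{equation}
For $b\in\cB$, split $Tb=y_b+v_b$, where $y_b$ keeps the $J$ coordinates of largest modulus. By \eqref{head} with $d\geq3$, and by \eqref{bulk} with $j=m$,
\begin{equation}\label{split}
\|y_b\|_1\leq CR,\qquad\|v_b\|_2\leq C\sqrt m.
\end{equation}

\textbf{Step 2: Maurey's method.} Let $\|x\|_\cB=1$. Then $x=\EE Y$ for a random atom $Y$ taking finitely many values. Let $z\in\cA_k$ be the average of $k$ independent copies $Y_s$ of $Y$. In this step $T$ is fixed and expectations refer to these atoms. We have
$$Tz-Tx=\frac1k\sum_{s=1}^k(y_{Y_s}-\EE y_Y)+\frac1k\sum_{s=1}^k(v_{Y_s}-\EE v_Y).$$
By \eqref{split}, the first average has $\ell_1$ norm at most $CR$. By independence, the second has expected squared $\ell_2$ norm at most $Cm/k$, and hence expected $\ell_1$ norm at most $Cm/\sqrt k$. Jensen's inequality and \eqref{l1} now give
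$$\frac{\|x\|}{16K^2}\leq\frac{\EE\|z\|}{16K^2}\leq\frac{\EE\|Tz\|_1}{m}\leq\frac{\|Tx\|_1}{m}+C\Big(\frac Rm+\frac1{\sqrt k}\Big).$$
Since $\|Tx\|_1/m\leq\|\Phi x\|_2$ and $k\geq c_1m/(2n)$, this proves a).

\textbf{Step 3: Sharpness.} Robust width requires $\|h\|\leq\rho\|h\|_\cB$ for all $h\in\ker\Phi$. By counting dimensions, the kernel contains a nonzero tensor supported on $\lfloor m/n\rfloor+1\leq2m/n$ parallel fibres. Therefore $\rho\geq\sqrt{n/(2m)}$. This proves b) if $m>c_0R^2$, since then $R/m\leq(c_0m)^{-1/2}$.

Otherwise apply \eqref{fake} with an atom $x_0$. The kernel element $h=x_0-Qx_0$ has $\|h\|\geq1/2$ and $\|h\|_\cB\leq1+8m/R$. Hence we also have $\rho\geq\frac1{18}\min(1,R/m)$, and b) follows.
\end{proof}

We can now measure what is lost by passing through the weak RIP. For the spiked ensemble with $m\leq c_0R^2$, the proof of Theorem \ref{lower} shows that the parameter in \eqref{zhang} obeys
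\begin{equation}\label{loss}
\rho_0\geq c\sqrt n\,\frac Rm,
\end{equation}
for every choice of order, distortion and preconditioner. If also $m\geq Cn$, Theorem \ref{upper} with $k\asymp m/n$ attains this order. Thus, for $d\geq3$, the term $R/m$ of the true answer is multiplied by exactly the order $\sqrt n$. For example, let $d=3$ and $p\asymp\log n$. Certifying $\rho\leq1/2$ through \eqref{zhang} takes order $n^2/\log n$ measurements, while the true worst-case order is $n^{3/2}/\log n$.

For every $d\geq2$, inequality \eqref{loss} also shows that unbounded distortion saves no moments. Reaching $\rho_0\lesssim k^{-1/2}$ with $m\lesssim kn$ still requires $R^2\lesssim kn$.

Our last result concerns recovery itself. In place of the compressed sensing space hypothesis of \cite{CM,Z}, its proof uses a subgradient of the kind introduced by Yuan and Zhang \cite{YZ}.

\begin{definition}[orthogonally decomposable tensors]
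For $1\leq k\leq n$, let $\mathcal O_k$ be the set of tensors $\sum_{i=1}^k\sigma_iu_i^1\otimes\cdots\otimes u_i^d$ such that $\sigma_i\geq0$ and $u_1^l,\dots,u_k^l$ are orthonormal for each $l$.
\end{definition}

\begin{theorem}[sharp number of measurements for recovery]\label{rec}
Let $d\geq3$ and $1\leq k\leq n$. Given $y=\Phi x^\natural+e$ with $\|e\|_2\leq\epsilon$, let $x^*$ be any minimizer of $\|x\|_\cB$ subject to $\|\Phi x-y\|_2\leq\epsilon$.
\begin{enumerate}
\item[a)] If $A$ is $p$-regular and $m\geq C_4(kn+\sqrt kR)$, then with probability at least $1-2e^{-p}$,
$$\|x^*-x^\natural\|\leq\frac{C}{\sqrt k}\|x^\natural-a\|_\cB+C\epsilon$$
simultaneously for all $x^\natural\in\cH$, $a\in\mathcal O_k$ and all such $e,\epsilon$.
\item[b)] For the spiked ensemble with $m\leq c(kn+\sqrt kR)$, with probability at least $0.99$ some $x^\natural\in\mathcal O_k$ is not the unique minimizer for $\epsilon=0$.
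\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: A subgradient.} Put $w=\sum_{i\leq k}e_i^{\otimes d}$. Let $\Pi$ be the coordinate projection onto the $dk$ fibres through the entries $(i,\dots,i)$, $i\leq k$. We claim that
\begin{equation}\label{sub}
\Pi z=0,\ \ \|z\|_\diamond\leq1\quad\Longrightarrow\quad\|w+2^{-d-2}z\|_\diamond\leq1.
\end{equation}
For an atom $b=u^1\otimes\cdots\otimes u^d$, define $\eta$ by $1-\eta=\sum_{i\leq k}\prod_l|u^l(i)|$. Then $|\ip{w}{b}|\leq1-\eta$. Cauchy--Schwarz in the first two factors gives $1-\eta\leq\max_{i\leq k}|u^d(i)|\leq1$. It suffices to prove $|\ip{z}{b}|\leq2^{d+2}\eta$, which is clear if $\eta\geq1/8$.

If $\eta<1/8$, choose $i\leq k$ with $|u^d(i)|\geq1-\eta$. Write $u^l=\theta_le_i+v^l$ with $v^l\perp e_i$, and put $r_l=\|v^l\|_2$. Then $r_d^2\leq2\eta\leq1/4$. For distinct $l,l'<d$,
$$1-\eta\leq|\theta_l\theta_{l'}|+r_lr_{l'}r_d\leq1-\tfrac14(r_l^2+r_{l'}^2).$$
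So $r_l^2\leq4\eta$ for every $l$. Expand $b$ into $2^d$ terms. Those with fewer than two factors $v^l$ lie in the range of $\Pi$ and are orthogonal to $z$. Each of the others has rank at most one and norm at most $4\eta$. This proves \eqref{sub}.

\textbf{Step 2: Recovery.} We first show that
\begin{equation}\label{growth}
\|a+h\|_\cB\geq\|a\|_\cB+c\|h\|_\cB-C\sqrt k\|h\|\qquad(a\in\mathcal O_k,\ h\in\cH).
\end{equation}
By orthogonal invariance we may take $a=\sum_{i\leq k}\sigma_ie_i^{\otimes d}$, so that $\ip{w}{a}\geq\|a\|_\cB$. Let $\Pi_l$ project onto those of the above fibres that run in direction $l$, and let $\Pi_0$ project onto the $k$ diagonal entries. Since $d\geq3$, distinct fibres meet only at these entries, and
$$\Pi=\sum_{l=1}^d\Pi_l-(d-1)\Pi_0.$$
Each of $\Pi_0,\dots,\Pi_d$ is a contraction for $\|\cdot\|_\diamond$. Indeed, each is a composition of contractions of two kinds. The first is a coordinate projection in one factor. The second is the average over a random diagonal sign matrix applied to two factors, which keeps the entries whose two indices agree. So $I-\Pi$ has norm at most $2d$ for $\|\cdot\|_\diamond$.

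Choose $g$ with $\|g\|_\diamond=1$ and $\ip{g}{h}=\|h\|_\cB$, and let $z=(I-\Pi)g/(2d)$. Then $z$ satisfies the hypotheses of \eqref{sub}, $\ip{z}{a}=0$, and
$$2d\ip{z}{h}\geq\|h\|_\cB-\|\Pi h\|_\cB\geq\|h\|_\cB-\sqrt{dk}\|h\|.$$
Pairing $a+h$ with $w+2^{-d-2}z$, and using $\|w\|=\sqrt k$, gives \eqref{growth}.

Now let $h=x^*-x^\natural$. Minimality implies $\|a+h\|_\cB\leq\|a\|_\cB+2\|x^\natural-a\|_\cB$. By \eqref{growth},
$$\|h\|_\cB\leq C\sqrt k\|h\|+C\|x^\natural-a\|_\cB.$$
Insert this and $\|\Phi h\|_2\leq2\epsilon$ into \eqref{rw}. Since $\rho_*\sqrt k\leq C_4^{-1/2}+C_4^{-1}$, the multiple of $\|h\|$ on the right can be absorbed when $C_4$ is large. This proves a).

\textbf{Step 3: Failure.} For small $c$, the hypothesis of b) implies $m\leq kn/2$ or $m\leq c_0\sqrt kR$.

In the first case, consider the tensors $\sum_{i\leq k}v_i\otimes e_i^{\otimes(d-1)}$ with nonzero, mutually orthogonal $v_i$. They form a manifold in $\mathcal O_k$ of dimension $kn-k(k-1)/2>m$. By invariance of domain, $\Phi$ is not injective on it.

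In the second case $m\leq c_0R^2$, because $k\leq n\leq R^2$. Take $x_0=w/\sqrt k\in\mathcal O_k$. By \eqref{sub} with $z=0$, we have $\|x_0\|_\cB\geq\ip{w}{x_0}=\sqrt k$. By \eqref{fake}, the tensor $Qx_0$ has the same measurements and nuclear norm at most $8m/R<\sqrt k$. Hence $x_0$ is not a minimizer.
\end{proof}

\end{document}
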